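# For tame constraints, quasinormality is generically the weakest constraint qualification that a first-order stopping test can use

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Schuverdt showed that the CPLD condition implies quasinormality. Convergence theorems have since been proved under many relaxations of these two conditions. We prove generic converses. Consider $p$ smooth constraints that are tame (for instance, analytic or semialgebraic), and let all their right-hand sides vary. The right-hand sides for which the active gradients have corank $q$ at some feasible point form a set of dimension at most $p-q$. Outside a set of dimension at most $p-q-1$, the following holds at all such points. Among the stopping tests that accept local minimizers and see the objective only through its current gradient, there is one that guarantees the KKT conditions if and only if the point is quasinormal. The local error bound is also equivalent to quasinormality. The usual approximate KKT tests guarantee the KKT conditions if and only if CPLD holds, so RCPLD, CRSC, CPG and cone-continuity all reduce to CPLD. The dimension bound is sharp, and the result fails for general $C^\infty$ constraints.

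**Key words:** Nonlinear programming, constraint qualifications, CPLD, quasinormality, stopping criteria, genericity.

## 1 Introduction

Nonlinear programming solvers stop when an optimality condition holds approximately. A constraint qualification is then needed to conclude that limits of accepted points are KKT points. We ask how weak this qualification can be.

Qi and Wei [2] used the constant positive linear dependence condition (CPLD) for this purpose. Andreani, Martínez and Schuverdt [1] proved that CPLD implies the quasinormality condition of Hestenes [3]. They suggested that quasinormality is unsuitable for SQP methods, and they asked whether stronger convergence theorems hold and whether they matter in practice.

Both conditions were later relaxed. CPLD was followed by relaxed CPLD (RCPLD) [4], by the constant rank of the subspace component (CRSC) and constant positive generator (CPG) conditions [5], by the cone-continuity property (CCP) [6] and by CAKKT-regularity [7]. Quasinormality was shown to suffice for the safeguarded augmented Lagrangian method [8], and was then replaced by the local error bound (see [9] and its references). Examples show that these conditions are more general, but not by how much. Guignard's condition, which is the weakest one for exact minimizers [10], has stayed out of reach.

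The known genericity theorems do not settle the matter. For almost all right-hand sides, the active gradients of sufficiently smooth constraints are linearly independent [11]; see also [12]. Those results discard the degenerate problems for which weak qualifications were invented. Degenerate members of parametric families are classified in [13, 14], but there the constraint functions themselves are generic, which destroys the identities on which CPLD usually rests.

Here the $p$ constraint functions are fixed and only the right-hand side $b$ varies. The functions must be tame, as analytic and smooth semialgebraic functions are, but they may be redundant and arbitrarily singular. Feasible points whose active gradients have corank $q$ occur only for $b$ in a set of dimension at most $p-q$. We show that, for $b$ outside a set of dimension at most $p-q-1$, the conditions above have only two levels at these points.

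- Quasinormality is equivalent to the error bound. It is also necessary and sufficient for the existence of a first-order stopping test that guarantees the KKT conditions, even if the test has complete knowledge of the constraints.
- CPLD is equivalent to all its relaxations listed above. It is necessary and sufficient for the usual approximate KKT tests. If quasinormality holds and CPLD fails, then for some objective the SQP steps tend to zero along a sequence with a non-KKT limit.

Two restrictions should be kept in mind. All right-hand sides vary, including those of bounds. Moreover, a degeneracy of corank $q$ that occurs only on a set of dimension less than $p-q$ may lie entirely in the exceptional set.

The proof in [1] uses CPLD to write one constraint as a function of others. Without CPLD, we obtain such an identity along a manifold of degenerate points. We then control its error off that manifold by Thom's $a_f$ condition [15, 16].

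Section 2 fixes the terminology, and Section 3 contains the two theorems. Section 4 treats SQP and the conditions of Abadie and Guignard, and gives counterexamples. Section 5 has closing remarks.

## 2 Definitions

Let $c:\mathbb R^n\to\mathbb R^p$ be of class $C^1$ and let $0\le m\le p$. For $b\in\mathbb R^p$, put
$$X=X(b)=\{x \mid c_i(x)=b_i \text{ for } i\le m,\ \ c_i(x)\le b_i \text{ for } i>m\}.$$
We call $b$ *consistent* if $X(b)\ne\emptyset$. Objective functions are of class $C^1$. Subvectors are denoted by $c_J$, $b_J$, and so on.

Fix $x\in X$ and let $I=\{i\mid c_i(x)=b_i\}$. Let $\Lambda$ be the set of $\lambda\in\mathbb R^p$ that vanish outside $I$ and have $\lambda_i\ge0$ for $i>m$. Define
$$K(x)=\Big\{\sum_i\lambda_i\nabla c_i(x)\ \Big|\ \lambda\in\Lambda\Big\},\qquad R(x)=\operatorname{span}\{\nabla c_i(x)\mid i\in I\}.$$
Thus $x$ is a KKT point for $f$ when $-\nabla f(x)\in K(x)$. The *corank* of $x$ is $|I|-\dim R(x)$.

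A *singular multiplier* is a nonzero $\lambda\in\Lambda$ with $\sum_i\lambda_i\nabla c_i(x)=0$. We say that $x$

- satisfies *CPLD* if the gradients in the support of each singular multiplier are linearly dependent throughout a neighborhood of $x$;
- is *quasinormal* if no singular multiplier $\lambda$ admits a sequence $y_k\to x$ with $\lambda_i(c_i(y_k)-b_i)>0$ for all $i$ in its support;
- is *tight* if the constraints in the support of each singular multiplier are active at all feasible points near $x$.

A *circuit* is a minimal index set with linearly dependent gradients. By Carathéodory's reduction, the support of a singular multiplier contains a circuit that supports a singular multiplier with the same signs. So CPLD and quasinormality need to be checked only on circuits.

A vector $v$ is a *regular normal* to $X$ at $z$ if $v=-\nabla f(z)$ for some $f$ that has a local minimum on $X$ at $z$. These vectors form a closed cone $\widehat N_X(z)$ [17, Proposition 6.5 and Theorem 6.11]. The cone $N_X(x)$ consists of the limits of regular normals at feasible points $z_k\to x$.

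*Guignard's condition* is $\widehat N_X(x)\subset K(x)$. We call $N_X(x)\subset K(x)$ the *limiting Guignard condition* (LG). *Abadie's condition* says that the tangent cone of $X$ at $x$ is the polar of $K(x)$. The *error bound* says that, near $x$, the distance to $X$ is at most a constant times the constraint violation.

Next, consider limits
$$v=\lim_{k\to\infty}\sum_i\lambda_i^k\nabla c_i(y_k),\qquad y_k\to x,\quad \lambda^k\in\Lambda, \tag{1}$$
and the additional requirement
$$\sum_i|\lambda_i^k(c_i(y_k)-b_i)|\to0. \tag{2}$$
The point $x$ satisfies *CCP* [6] if $K(x)$ contains all limits (1). It is *CAKKT-regular* [7] if $K(x)$ contains those that satisfy (2). We call it *inner regular* if $K(x)$ contains those that satisfy (2) with $y_k\in X$.

All these properties depend only on the active constraints near $x$. The following implications are known:
$$\text{CPLD}\Rightarrow\text{RCPLD}\Rightarrow\text{CRSC}\Rightarrow\text{CPG}\Rightarrow\text{CCP}\Rightarrow\text{CAKKT-regularity}\Rightarrow\text{LG}, \tag{3}$$
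$$\text{CPLD}\Rightarrow\text{quasinormality}\Rightarrow\text{error bound}\Rightarrow\text{LG}\Rightarrow\text{Abadie}\Rightarrow\text{Guignard}. \tag{4}$$
For (3), see [4–7]. Its last step is a diagonal argument: by [18], every regular normal at a feasible $z$ near $x$ has the form (1), (2) with $y_k\to z$. For (4), see [1], [19, 20], [21] and [17, Theorem 6.28], in that order.

A *first-order stopping test* for the given constraints is a family of sets $T_\varepsilon\subset\mathbb R^n\times\mathbb R^n$, $\varepsilon>0$. An objective $f$ *passes at* $x\in X$ if
$$(y_k,\nabla f(y_k))\in T_{\varepsilon_k}\quad\text{for some } y_k\to x,\ \varepsilon_k\to0.$$
The only requirement on a test is that every $f$ passes at each of its local minimizers on $X$. The test is *reliable at* $x$ if $x$ is a KKT point for every $f$ that passes at $x$.

Three standard tests accept $(y,w)$ when $\|w+\sum_i\lambda_i\nabla c_i(y)\|\le\varepsilon$ for some $\lambda$ with $\lambda_i\ge0$ for $i>m$, subject to one more condition.

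- The *AKKT test* requires $\lambda_i=0$ whenever $i>m$ and $c_i(y)<b_i-\varepsilon$.
- The *CAKKT test* requires $\sum_i|\lambda_i(c_i(y)-b_i)|\le\varepsilon$.
- The *penalty test* requires, for some $\rho\ge0$, that $\lambda_i=\rho(c_i(y)-b_i)$ for $i\le m$ and $\lambda_i=\rho\max\{0,c_i(y)-b_i\}$ for $i>m$.

Local minimizers pass all three [18, 22]. The first is reliable exactly under CCP [6], and the second exactly under CAKKT-regularity [7].

Finally, $c$ is *tame* if its restriction to each bounded box is definable in an o-minimal structure over the real field. Real analytic maps and semialgebraic $C^1$ maps are tame. Dimension means Hausdorff dimension, with $\dim\emptyset=-1$. We use the following facts [23, 24].

**(O1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.

**(O2)** A definable set is a finite union of definable $C^1$ submanifolds. On such a manifold, a definable subset with empty interior is nowhere dense, and a definable map is $C^1$ on a dense open subset.

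**(O3)** A definable function on $(0,1)$ is monotone near $0$. A point in the closure of a definable set is the limit of a $C^1$ curve of finite length in that set.

**(O4)** If a definable $C^1$ map has rank at most $r$ on a definable set, the image of that set has dimension at most $r$. In particular, a definable $C^1$ function has finitely many critical values.

By (O1) and (O2), a definable condition that holds, for each $u$ in an open set $W$, for all sufficiently small $\delta>0$ does so uniformly on some nonempty open subset. We refer to passing to such a subset as *shrinking* $W$.

## 3 Main results

Three lemmas prepare the proof of the generic equivalences. Let $\psi$ be a definable $C^1$ function with $\psi(x)=0$, and write $\nu=\nabla\psi/\|\nabla\psi\|$. By (O4), $\nu(y)$ is defined for all $y$ near $x$ with $\psi(y)\neq0$. A *limit direction* of $\psi$ at $x$ is a limit of vectors $\nu(y_k)$ with $y_k\to x$ and $\psi(y_k)\ne0$.

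The first lemma is the known generic validity of Thom's condition [15, 16]. We prove the form that we need.

**Lemma 1.** *Let $\psi$ be a definable $C^1$ function on an open set, and assume that it vanishes on a definable $C^1$ submanifold $\Sigma$. Then, for all $x\in\Sigma$ outside a nowhere dense subset, every limit direction of $\psi$ at $x$ is orthogonal to the tangent space $T_x\Sigma$.*

*Proof.* We may assume $r=\dim\Sigma\ge1$. The points where the conclusion fails form a definable set. Suppose that it contains an open piece of $\Sigma$, with a definable $C^1$ parametrization $\sigma:W\subset\mathbb R^r\to\Sigma$.

After shrinking $W$, and replacing $\psi$ by $-\psi$ if necessary, there are an index $j$ and a number $\delta>0$ such that each $\sigma(u)$ lies in the closure of
$$A_u=\{y\mid \psi(y)>0,\ \nabla\psi(y)\ne0,\ |\nu(y)^T\partial_j\sigma(u)|\ge\delta\}.$$
By (O3), $A_u$ contains a curve that tends to $\sigma(u)$. Hence the distance from $\sigma(u)$ to $A_u\cap\{\psi=t\}$ tends to zero as $t\downarrow0$. Select definably a point $y(u,t)$ of that set which realizes the distance up to an error $t$. Then
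$$\psi(y(u,t))=t,\qquad e(u,t):=y(u,t)-\sigma(u)\to0\quad\text{as } t\downarrow0. \tag{5}$$
The points near which $y$ is not $C^1$ form a definable set with empty interior. So, after shrinking again, $y$ is defined and $C^1$ on $W\times(0,\tau)$ for some $\tau>0$.

By (O3), each component $\partial_je_l(u,t)$ has a finite or infinite limit as $t\downarrow0$. Suppose that this limit is nonzero on an open set of $u$. Shrinking that set, we get $|\partial_je_l|\ge\eta>0$ on it for all small $t$. The mean value theorem, applied on a fixed segment parallel to the $j$-th axis, then contradicts (5).

Therefore $\partial_jy(u,t)\to\partial_j\sigma(u)$ for some $u$. Differentiating the first identity in (5) gives $\nu(y(u,t))^T\partial_jy(u,t)=0$. Hence $\nu(y(u,t))^T\partial_j\sigma(u)\to0$, which contradicts $y(u,t)\in A_u$. □

The next lemma carries an inequality from the feasible set to a full neighborhood. The penalization in its proof is the one used for the extremal principle [25].

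**Lemma 2.** *Let $x\in X$, and let $\psi$ be definable and $C^1$ near $x$, with $\psi(x)=0$. Assume that a subspace $R$ contains $N_X(x)$ and contains no limit direction of $\psi$ at $x$. If $\psi\le0$ on $X$ near $x$, then $\psi\le0$ on a neighborhood of $x$.*

*Proof.* Let $D$ be a closed ball centered at $x$, inside the domain of $\psi$, with $\psi\le0$ on $X\cap D$. Suppose that $x_k\to x$ and $t_k=\psi(x_k)>0$. Let $(y_k,z_k)$ solve
$$\text{minimize }\ \|y-z\|+\|z-x\|^2\quad\text{subject to }\ y\in D,\ \psi(y)=t_k,\ z\in X\cap D.$$
The minimum is at most $\|x_k-x\|$. So $y_k$ and $z_k$ tend to $x$ and are eventually interior to $D$. They are distinct, because $\psi(z_k)\le0<\psi(y_k)$. Put $v_k=(y_k-z_k)/\|y_k-z_k\|$.

For large $k$, $t_k$ is a regular value of $\psi$. Optimality in $y$ gives $v_k=\pm\nu(y_k)$, and optimality in $z$ gives $v_k-2(z_k-x)\in\widehat N_X(z_k)$. Thus a cluster point $v$ of $\{v_k\}$ belongs to $N_X(x)\subset R$, while $v$ or $-v$ is a limit direction. This is a contradiction. □

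**Lemma 3.** *Let $c$ be definable and $C^1$ on an open box. Let $S$ be a definable subset on which $c'$ has rank $r$, and assume that $\dim c(S)\ge r$. Then $S$ contains a point $x$ with the following property, where $b=c(x)$.*

*Whenever $\sum_i\lambda_i\nabla c_i(x)=0$ and the support $C$ of $\lambda$ is a circuit, there is a definable $C^1$ function $\Psi$ near $b_C$ such that*
$$\Psi(b_C)=0,\qquad\nabla\Psi(b_C)=\lambda_C, \tag{6}$$
*and no limit direction of $\psi=\Psi\circ c_C$ at $x$ belongs to $R(x)$.*

*Proof.* By (O1) and (O2), there are a definable $r$-dimensional manifold $B\subset c(S)$ and a definable $C^1$ map $s:B\to S$ with $c\circ s=\mathrm{id}$. Then $\Sigma=s(B)$ is an $r$-dimensional manifold, and $c'(x)$ is injective on $T_x\Sigma$ for $x\in\Sigma$. Since $c'(x)$ has rank $r$, we have $T_x\Sigma\oplus\ker c'(x)=\mathbb R^n$. Taking orthogonal complements,
$$R(x)\cap(T_x\Sigma)^\perp=\{0\}\qquad\text{for all }x\in\Sigma. \tag{7}$$
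So the gradients $\nabla c_i(x)$ satisfy exactly the same linear relations as the differentials of the restrictions $c_i|_\Sigma$.

Shrink $\Sigma$ so that the circuits are the same at all its points. For each circuit $C$, choose $l\in C$ and put $C'=C\setminus\{l\}$. On $\Sigma$, the differentials indexed by $C'$ are independent, and that of $c_l$ is a combination of them. We apply the functional dependence argument of [1, Lemma 2] in a chart of $\Sigma$. After shrinking $\Sigma$, it gives
$$c_l=\varphi_C(c_{C'})\quad\text{on }\Sigma,$$
where $\varphi_C$ is $C^1$ on the open set $c_{C'}(\Sigma)$. If $C'$ is empty, $\varphi_C$ is a constant. The function $\varphi_C$ is definable, since its graph is $c_C(\Sigma)$.

Put $\Psi_C(\beta)=\beta_l-\varphi_C(\beta_{C'})$. Then $\psi_C=\Psi_C\circ c_C$ is defined on a neighborhood of $\Sigma$ in $\mathbb R^n$ and vanishes on $\Sigma$. There are finitely many circuits, so Lemma 1 gives a point $x\in\Sigma$ at which the limit directions of all the $\psi_C$ are orthogonal to $T_x\Sigma$. By (7), none of them belongs to $R(x)$.

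The vector $\nabla\psi_C(x)$ lies in $R(x)$ and is orthogonal to $T_x\Sigma$, so it is zero. Hence $\nabla\Psi_C(b_C)$ is a nonzero linear relation on the circuit $C$. Such a relation is unique up to a factor, so a nonzero multiple of $\Psi_C$ satisfies (6). □

By (O4), the right-hand sides that admit a feasible point of corank at least $q$ form a set of dimension at most $p-q$. The exceptional set below has a bound that is smaller by one.

**Theorem 1.** *Let $c$ be tame and $C^1$, and let $1\le q\le p$. There is a set $E_q\subset\mathbb R^p$ with*
$$\dim E_q\le p-q-1$$
*such that, if $b\notin E_q$ and $x\in X(b)$ has corank at least $q$, then its corank equals $q$ and the following statements hold at $x$.*

*(a) Quasinormality, the error bound, LG and the inclusion $N_X(x)\subset R(x)$ are equivalent.*

*(b) CPLD, RCPLD, CRSC, CPG, CCP and CAKKT-regularity are equivalent.*

*(c) If $x$ is quasinormal, and it is tight or inner regular, then it satisfies CPLD.*

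*Proof.* Consider the following statement about a feasible point.

**(P)** If $N_X(x)\subset R(x)$, then $x$ is quasinormal; and if, in addition, $x$ is tight or inner regular, then it satisfies CPLD.

Together with (4), statement (P) gives (a) and (c). A CAKKT-regular point satisfies LG and is inner regular, so (P) and (3) give (b). It is therefore enough to control the points where (P) fails.

*Step 1. Statement (P) holds at the point $x$ of Lemma 3, with $b=c(x)$.*

Assume $N_X(x)\subset R(x)$. Let $\lambda$ be a singular multiplier whose support $C$ is a circuit, and take $\Psi$ and $\psi$ from Lemma 3. By (6) and the mean value theorem, for $y$ near $x$,
$$\psi(y)=\sum_{i\in C}a_i(y)\,\lambda_i(c_i(y)-b_i),\qquad \tfrac12\le a_i(y)\le2. \tag{8}$$
At feasible points every term of (8) is nonpositive. By Lemma 2, $\psi\le0$ on a neighborhood of $x$. So the terms of (8) cannot all be positive at a point near $x$. Since $\lambda$ was arbitrary, $x$ is quasinormal.

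Now assume also that $x$ is tight or inner regular. We claim that
$$\psi=0\quad\text{on } X \text{ near } x. \tag{9}$$
If $x$ is tight, this follows from (8).

Suppose that $x$ is inner regular and (9) fails. By (O3), there is a $C^1$ curve of finite length in $X\cap\{\psi\ne0\}$ that tends to $x$. Along it, $\log|\psi|\to-\infty$, so $\|\nabla\psi\|/|\psi|$ is unbounded on every final arc. Thus there are feasible points $y_k\to x$ with
$$\psi(y_k)\ne0,\qquad |\psi(y_k)|/\|\nabla\psi(y_k)\|\to0.$$
Define $\lambda^k_C=\nabla\Psi(c_C(y_k))/\|\nabla\psi(y_k)\|$, and $\lambda^k_i=0$ for $i\notin C$. For large $k$, $\lambda^k$ has the signs of $\lambda$, so $\lambda^k\in\Lambda$. Moreover, $\sum_i\lambda^k_i\nabla c_i(y_k)=\nu(y_k)$. All terms of (8) are nonpositive at $y_k$, so (6) and (8) give, for large $k$,
$$\sum_i|\lambda_i^k(c_i(y_k)-b_i)|\le\frac{4|\psi(y_k)|}{\|\nabla\psi(y_k)\|}\to0.$$
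By inner regularity, a cluster point of $\{\nu(y_k)\}$ belongs to $K(x)\subset R(x)$. This contradicts Lemma 3, and (9) is proved.

Lemma 2, applied to $\psi$ and to $-\psi$, now shows that $\psi$ vanishes on a neighborhood of $x$. Differentiating,
$$\sum_{i\in C}\partial_i\Psi(c_C(y))\,\nabla c_i(y)=0$$
for all $y$ near $x$, with nonzero coefficients. Hence CPLD holds.

*Step 2. The exceptional set.*

Fix a box $Q=(-l,l)^n$ with $l$ a positive integer, an index set $I$ with $|I|\ge q$, and put $r=|I|-q$. Each $x\in Q$ is feasible for the subsystem indexed by $I$ with right-hand side $c_I(x)$. Let $S$ be the set of $x\in Q$ at which $c_I'$ has rank $r$ and (P) fails for that subsystem. Let $S'$ be the set of $x\in Q$ at which $c_I'$ has rank less than $r$.

Regular normals at $z$ are described by the inequality $v^T(z'-z)\le o(\|z'-z\|)$ for $z'\in X$. This inequality, and every limit occurring in (P), can be written with quantifiers over real variables. So $S$ is definable. Lemma 3 and Step 1, applied to $c_I$, show that $\dim c_I(S)\le r-1$. By (O4), also $\dim c_I(S')\le r-1$. Therefore
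$$\dim\{b\in\mathbb R^p\mid b_I\in c_I(S\cup S')\}\le r-1+p-|I|=p-q-1.$$

Let $E_q$ be the countable union of these sets over $Q$ and $I$. Let $b\notin E_q$, and let $x\in X(b)$ have active set $I$ and corank at least $q$. Since $c_I(x)=b_I$, the point $x$ belongs to neither $S$ nor $S'$. So its corank is $q$ and (P) holds. □

For $q=1$ the theorem has a simple reading. For any fixed direction, almost every line in $\mathbb R^p$ with that direction misses $E_1$. Statements (a)–(c) then hold for every $b$ on the line and at every feasible point, since they are trivial at points of corank zero.

No restriction is placed on the type of singularity. Let $\chi$ be any tame $C^1$ function with $\chi(0)=0$ and $\nabla\chi(0)=0$. The constraints $u\le b_1$, $-u+\chi(w)\le b_2$ have a point of corank one for every $b$ on the line $b_1+b_2=0$. Taking $q$ such blocks in separate variables gives corank $q$ on a set of dimension exactly $p-q$.

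The link with stopping tests requires neither tameness nor genericity.

**Lemma 4.** *Some first-order stopping test is reliable at $x\in X$ if and only if LG holds at $x$.*

*Proof.* Under LG, the test $T_\varepsilon=\{(y,w)\mid y\in X,\ -w\in\widehat N_X(y)\}$ is reliable.

Conversely, take any test and any $v\in N_X(x)\setminus K(x)$. If $v\in\widehat N_X(x)$, then $x$ is a non-KKT local minimizer of some $f$. This $f$ passes at $x$, so the test is not reliable.

Otherwise, $v=\lim v_k$ with $v_k\in\widehat N_X(z_k)$, $z_k\to x$ and $z_k\ne x$. Each $z_k$ is a local minimizer of a function with gradient $-v_k$ at $z_k$, and that function passes at $z_k$. So we can choose $(y_k,w_k)\in T_{\varepsilon_k}$ with
$$\varepsilon_k\to0,\qquad y_k\to x,\qquad y_k\ne x,\qquad w_k\to-v.$$
Passing to a subsequence, the balls with centers $y_k$ and radii $\rho_k=\|y_k-x\|/2$ are disjoint. Let $\omega$ be a smooth function, supported in the unit ball and equal to $1$ near the origin. Define
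$$f(y)=-v^Ty+\sum_k\omega\Big(\frac{y-y_k}{\rho_k}\Big)(w_k+v)^T(y-y_k).$$
The terms of the series have disjoint supports and $C^1$ norms of order $\|w_k+v\|$. So $f$ is $C^1$, with $\nabla f(y_k)=w_k$ and $\nabla f(x)=-v$. Thus $f$ passes at $x$, although $x$ is not a KKT point. □

**Theorem 2.** *Let $c$ be tame and $C^1$, let $b\notin E_q$, and let $x\in X(b)$ have corank $q\ge1$.*

*(a) If $x$ is not quasinormal, no first-order stopping test is reliable at $x$. If it is quasinormal, the penalty test is reliable at $x$.*

*(b) Each of the AKKT and CAKKT tests is reliable at $x$ if and only if CPLD holds.*

*Proof.* The first assertion follows from Lemma 4 and Theorem 1(a).

The second is the classical argument of [3, 22]. Suppose that $f$ passes the penalty test along $y_k\to x$ with multipliers $\lambda^k$. If $\|\lambda^k\|\to\infty$, a cluster point of $\lambda^k/\|\lambda^k\|$ is a singular multiplier that contradicts quasinormality. So a subsequence of $\{\lambda^k\}$ converges, and its limit is a KKT multiplier.

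Part (b) follows from Theorem 1(b). □

## 4 Relations with SQP and with other constraint qualifications

We first confirm, in the generic case, the suggestion of [1] about SQP. The SQP step at $y$ is the minimizer of $\nabla f(y)^Td+\frac12\|d\|^2$ subject to the constraints linearized at $y$. Under CPLD, a feasible limit of points whose steps tend to zero passes the AKKT test and is therefore a KKT point, as in [2].

**Corollary 1.** *In the setting of Theorem 2, assume that $x$ is quasinormal and does not satisfy CPLD. Then there are a linear objective for which $x$ is not a KKT point and feasible points $y_k\to x$ whose SQP steps tend to zero.*

*Proof.* By Theorem 1(c), $x$ is not inner regular. Take $v\notin K(x)$, feasible $y_k$ and multipliers $\lambda^k$ that satisfy (1) and (2). Put $f(y)=-v^Ty$ and $v_k=\sum_i\lambda_i^k\nabla c_i(y_k)$. Since $d=0$ is feasible for the subproblem at $y_k$, the step $d_k$ exists and
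$$\tfrac12\|d_k\|^2\le v^Td_k\le\|v-v_k\|\,\|d_k\|+\sum_i\lambda_i^k(b_i-c_i(y_k)).$$
Hence $d_k\to0$. □

In three situations the two levels merge, and CPLD becomes equivalent to a classical geometric condition.

**Corollary 2.** *Let $c$ be tame and $C^1$. In (a) and (b), let $b\notin E_q$ and let $x\in X(b)$ have corank $q\ge1$.*

*(a) If the equalities are affine and the inequalities are convex, then Guignard's condition at $x$ is equivalent to CPLD.*

*(b) If all constraints are analytic equalities, then Abadie's condition at $x$ is equivalent to CPLD.*

*(c) Let $b\notin E_1$ be consistent and lie on the boundary of the set of consistent right-hand sides. Then Guignard's condition holds at all feasible points if and only if CPLD does.*

*Proof.* By (4), only the implications towards CPLD need proof. By Theorem 1, it suffices to show that $N_X(x)\subset R(x)$ and that $x$ is tight.

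(a) Since $X$ is convex, $N_X(x)=\widehat N_X(x)\subset K(x)$. For a singular multiplier $\lambda$, the convex function $\sum_i\lambda_i(c_i-b_i)$ attains its minimum $0$ at $x$. Its terms are nonpositive on $X$, so they all vanish there.

(b) Tightness is automatic. A maximal subsystem with independent gradients defines, near $x$, an analytic manifold $M\supset X$. By Abadie's condition, the tangent cone of $X$ is all of $T_xM$. If some $c_i-b_i$ did not vanish on $M$ near $x$, its lowest nonzero homogeneous term in a chart of $M$ would vanish on that cone, which is impossible. So $X=M$ near $x$, and $N_X(x)=R(x)$.

(c) The active gradients are dependent at every feasible point, for otherwise the implicit function theorem would make all nearby right-hand sides consistent. So all feasible points have corank one. Fix one of them, $x$, with active set $I$.

At feasible points $z$ near $x$, the gradients indexed by $I$ span a space of constant dimension $|I|-1$, which contains $\widehat N_X(z)$. Taking limits, $N_X(x)\subset R(x)$. If $i$ is in the support of a singular multiplier at $x$, the gradients indexed by $I\setminus\{i\}$ are independent near $x$. So $i$ must be active at $z$, and $x$ is tight. □

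Part (c) covers problems that are only just feasible. Suppose that there are only inequalities and that $\max_i c_i$ is coercive. Given $b$, shift all its components by the smallest common amount that leaves the system consistent. For almost every $b$, the resulting system either satisfies CPLD at all feasible points, or has a local minimizer without Lagrange multipliers for some objective.

For analytic constraints whose data are computed from a random reference point, CPLD holds almost surely. The argument is familiar for equations in rigidity theory [26]. Recall that Janin's constant rank condition [27], which implies CPLD, requires each set of active gradients to have constant rank near the point.

**Proposition 1.** *Let $c$ be analytic and $s\in\mathbb R^p$. For almost every $x_0\in\mathbb R^n$, the constant rank condition holds at every point of $X(c(x_0)+s)$.*

*Proof.* Fix an index set $J$, and let $r$ be the maximal rank of $c_J'$. We may assume $r\ge1$. By (O4), the set $V$ of values of $c_J$ at points of smaller rank has dimension at most $r-1$.

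By analyticity, some $r$ components of $c_J$ form a submersion outside a null set. The projection of $V-s_J$ on those components is null in $\mathbb R^r$. Hence $c_J(x_0)+s_J\notin V$ for almost every $x_0$. For such $x_0$, the rank of $c_J'$ is maximal, and so locally constant, wherever the constraints in $J$ are all active. There are finitely many sets $J$. □

The following examples mark the limits of Theorem 1. All their constraints are inequalities.

**Counterexample 1.** *Quasinormality does not generically imply CPLD.*

Take $n=p=q=1$, so that $E_1$ is empty, and let $c(x)=-x^2$, $b=0$. The origin is quasinormal and does not satisfy CPLD. For $f(x)=x$ and $0<y\le1$, the SQP step is $-y/2$. So the SQP iterates themselves converge to the origin, which is not a KKT point.

**Counterexample 2.** *Abadie's condition does not generically imply quasinormality.*

Take $n=2$, $p=q=1$, $c(x)=x_1^3-x_2^2$ and $b=0$. The tangent cone at the origin is the whole plane, so Abadie's condition holds. The points $(1/k,0)$ show that quasinormality fails. By Theorem 2, no first-order stopping test is reliable there.

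**Counterexample 3.** *The dimension bound is attained for every $1\le q<p$.*

Take $n=p-q$ and
$$c(x)=(x_1,\dots,x_n,\ x_1^3,\ 0,\dots,0),$$
with $q-1$ zeros. Let $x_1=0$ and $b=c(x)$. The corank of $x$ is $q$. At every point the gradients generate the nonnegative orthant, so CCP holds. The error bound holds because the first $n$ constraints already describe $X$. The constraint $x_1^3\le0$ has zero gradient at $x$ and is violated arbitrarily near $x$, so quasinormality and CPLD fail. These right-hand sides form a set of dimension $n-1=p-q-1$.

**Counterexample 4.** *Tameness cannot be replaced by infinite differentiability.*

Let $\chi\in C^\infty(\mathbb R)$ have a nonnegative derivative that vanishes exactly on a Cantor set $Z$ of positive length. Then $\chi$ is strictly increasing. Take $c(x)=(x,\chi(x))$, $x\in Z$ and $b=c(x)$. The corank is one. As in Counterexample 3, CCP and the error bound hold, while quasinormality fails. These right-hand sides form a set of positive length, whereas the bound of Theorem 1 would be zero.

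## 5 Conclusions

The two conditions compared in [1] were introduced as sufficient conditions. For tame constraints they are also necessary at points of corank $q$, once a set of right-hand sides of dimension at most $p-q-1$ is removed. Quasinormality is then the exact limit of what a first-order stopping test can guarantee, and CPLD is the exact limit for the AKKT and CAKKT tests.

This gives one answer to the closing questions of [1]. Passing from CPLD to quasinormality, as the augmented Lagrangian theory of [8] does, can enlarge the class of covered problems on a set of right-hand sides of the full dimension $p-q$. The later relaxations in Theorem 1(a) and (b) gain only on sets of smaller dimension.

Those smaller sets matter when some right-hand sides are fixed by the model. Counterexample 3, with the bound $x_1\le0$ held fixed, shows that Theorem 1 does not carry over unchanged to that situation. The corresponding generic conditions remain to be found.
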